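\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}
\allowdisplaybreaks
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\col}{\mathrm{col}}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}

\title{Exact Constrained Optimal Coordination of Unknown Nonlinear Agents: A Characterization of the Additive Disturbances That Can Be Rejected with Vanishing Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We study constrained optimal coordination for high-order agents with measured states, known input gains and unknown locally Lipschitz nonlinearities, under strongly convex costs and a connected undirected graph. The additive disturbances range over an arbitrary set of continuous, possibly unbounded signals, plus arbitrary decaying perturbations. We consider controllers made of a feedforward planned one period ahead and a feedback that vanishes with the error. We prove that exact coordination is achievable in this class if and only if the disturbance set satisfies a metric condition, called predictability. The condition is necessary even for known linear agents. When it holds, one distributed neural network controller works globally for all nonlinearities, with any prescribed period, and its feedback part is zero after a finite time. For Borel sets, the only obstruction is an uncountable family of perturbed signals that fork without warning. In particular, a single controller rejects every sum of an output of a linear exosystem of unknown order and spectrum, an almost periodic signal, and an output of an unknown analytic exosystem evolving in a compact set. A Denjoy--Carleman class can be rejected exactly when it is quasi-analytic. The controller has growing memory, and no convergence rate is claimed.

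\section{Introduction}

In optimal coordination, a group of physical agents must agree on the minimizer of a cost of which each agent knows only one term. Tang and Wang \cite{tang} studied this problem for high-order agents with local set constraints, unknown nonlinearities and disturbances that may grow exponentially. Their controller combines a neural network for the nonlinearity with an internal model for the disturbance, and it makes the coordination errors ultimately bounded. The design uses the matrix of the exosystem and known growth bounds on the nonlinearity.

How much must be known about a disturbance is an old question in output regulation. Linear \cite{francis} and nonlinear \cite{byrnes,mpi} internal models are built from a given exosystem. Adaptive and learning designs handle finitely many unknown harmonics \cite{serrani,wang23,wang26}, and for known linear plants their number can also be identified \cite{liweiss}. Richer signals have been treated when they have a known period \cite{astolfi}, or approximately \cite{binid,liap}. Smooth finite-dimensional regulators cannot be exact under unstructured uncertainty \cite{bin}. Several of these works allow output feedback and non-additive disturbances, which we do not consider. At the other extreme, sliding modes and asymptotic funnel control \cite{berger} need no disturbance model, because their feedback supplies a finite effort from a vanishing error.

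Two questions are left open. Which sets of disturbances can be rejected exactly by a controller that does not rely on such feedback? Does the answer change when the agent dynamics are unknown? The second question is delicate. An unknown nonlinearity and an unknown disturbance are observed only through their sum, and every experiment made to separate them perturbs the agent that is supposed to come to rest.

This paper answers both questions for the agents of \cite{tang}, and its contribution has two parts. First, we give a necessary and sufficient condition on an arbitrary set of disturbances, with no exosystem, boundedness or stationarity assumed (Theorems \ref{thm:main} and \ref{thm:fork}). The condition is the same for known integrator chains as for unknown nonlinear agents. The key step is a rule for choosing inputs that, at all levels of accuracy at once, either keep the error small or refute a model. Second, we decide the condition for concrete sets (Theorem \ref{thm:universal} and the examples). This yields one controller for all linear exosystems, unstable ones included, and for all analytic exosystems on compact sets, chaotic ones included. For the problem of \cite{tang}, it removes the residual error, the growth bounds and all knowledge of the exosystem.

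Several tools are borrowed. Searching a countable list of candidates goes back to Gold \cite{gold} and, in control, to M{\aa}rtensson \cite{martensson}. Control by models that the data have not refuted, with finitely many mistakes at a fixed accuracy, is developed in \cite{ho}. Comparing estimates across accuracy levels is Lepski's idea \cite{lepski}, and our feedback term is a funnel-type barrier \cite{irs}. The necessity proof adapts the locking sequences of Blum and Blum \cite{blum}. Theorem \ref{thm:fork} is a perfect-set argument \cite{kechris}, and its obstruction resembles the infinite trees of \cite{bousquet}. Signals whose past determines their future are a classical subject in topological dynamics; see \cite{hochman}. Asking for the exact limits of feedback follows Xie and Guo \cite{xieguo}.

Section \ref{sec:formulation} states the problem. Section \ref{sec:main} constructs the controller and proves the characterization. Section \ref{sec:examples} applies it, and Section \ref{sec:con} concludes.

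{\sl Notation}: $\|\cdot\|$ is the Euclidean norm, $\col(\cdot)$ stacks vectors, and $P_\Omega$ is the projection onto a closed convex set $\Omega$. A \emph{signal} is a continuous map $[0,\infty)\to\R^q$. For a locally integrable $a$ and an interval $I$, let
\[
|a|_I=\sup\Big\{\Big\|\int_s^t a(\tau)\,d\tau\Big\| : [s,t]\subset I,\ t-s\le 1\Big\}.
\]
This seminorm is at most the supremum norm and at most the $L^1$ norm on $I$. It is subadditive over adjacent intervals.

\section{Problem Formulation}\label{sec:formulation}

Consider $N$ agents
\begin{align}\label{sys:agent}
x_i^{(n_i)}=g_i([x]_i)+u_i+d_i(t)+\nu_i(t),\qquad i=1,\dots,N,
\end{align}
with $x_i,u_i\in\R^q$ and measured state $[x]_i=\col(x_i,\dots,x_i^{(n_i-1)})$. The order $n_i\ge1$ is known. As in \cite{tang}, a known invertible input gain has been normalized to the identity. The function $g_i$ is locally Lipschitz and otherwise unknown, so it absorbs any uncertain parameters.

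The disturbance $d_i$ is an unknown member of a given nonempty set $\D_i$ of signals. The signal $\nu_i$ is an unknown \emph{transient}, meaning that $|\nu_i|_{[t,\infty)}\to0$ as $t\to\infty$. We write $\T$ for the set of transients. An exponentially stable linear loop rejects these without any internal model.

The agents share the optimization problem
\begin{align}\label{opt}
\mbox{minimize } \sum\nolimits_{i=1}^N f_i(y)\qquad\mbox{subject to } y\in\bigcap\nolimits_{i=1}^N\Omega_i,
\end{align}
where agent $i$ knows only $f_i$ and $\Omega_i$. They communicate over a graph $\mathcal G$. We keep the two assumptions of \cite{tang}.

\begin{ass}\label{ass:cost}
The sets $\Omega_i\subset\R^q$ are closed and convex and have a common point. On an open set containing $\Omega_i$, the function $f_i$ is $\underline l$-strongly convex with $\overline l$-Lipschitz gradient, where $\underline l,\overline l>0$.
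\end{ass}

\begin{ass}\label{ass:graph}
$\mathcal G$ is a connected undirected graph.
\end{ass}

Let $y^*$ be the unique solution of \eqref{opt} and put $z_i^*=\col(y^*,0,\dots,0)$. A controller achieves \emph{exact coordination} if, for all $d_i\in\D_i$ and $\nu_i\in\T$, the closed-loop solution exists on $[0,\infty)$ and
\begin{align}\label{goal}
\lim_{t\to\infty}[x]_i(t)=z_i^*,\qquad i=1,\dots,N.
\end{align}
Controllers are deterministic and causal: the closed-loop solution is unique, and its restriction to $[0,t]$ depends only on the disturbances on $[0,t]$. Given a period $T>0$, write $t_m=mT$ and $I_m=[t_m,t_{m+1}]$.

\begin{dfn}\label{def:regular}
A controller is \emph{regular} if, for some $T>0$, each input splits into locally integrable parts $u_i=u_i^{\mathrm f}+u_i^{\mathrm b}$ with the following properties. The feedforward $u_i^{\mathrm f}$ on $I_m$ is determined by the measurements of the agents up to $t_m$. The feedback satisfies $|u_i^{\mathrm b}|_{I_m}\to0$ along every solution for which \eqref{goal} holds.
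\end{dfn}

This class is wide. Suppose the controllers together form a system $\dot\eta=h(\eta,z)$, $u=k(\eta,z)$, where $z$ collects the agent states. Suppose also that $h$ and $k$ are Lipschitz on a neighborhood of fixed radius of each trajectory satisfying \eqref{goal}. On $I_m$, let $u^{\mathrm f}$ be the output obtained from $\eta(t_m)$ with the measurement frozen at $z(t_m)$, or zero if that solution does not exist on $I_m$. Gronwall's inequality shows that the controller is regular. Thus linear internal models are regular, whether stable or not, and so are all locally Lipschitz adaptive or neural controllers on $\R^k$ with bounded states. The definition leaves out controllers, such as sliding modes, that may keep cancelling the disturbance by instantaneous reaction.

We ask for which sets $\D_i$ a regular controller achieves exact coordination. The answer will be the following property.

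\begin{dfn}\label{def:pred}
A set $\D$ of signals is \emph{predictable} if, for every $\e>0$, it can be covered by countably many sets $\Pc$, each with its own $\delta>0$, such that for all $a,b\in\Pc$ and $t\ge0$,
\begin{align}\label{pred}
|a-b|_{[0,t]}\le\delta\quad\Longrightarrow\quad |a-b|_{[0,t+1]}\le\e .
\end{align}
\end{dfn}

We call $(\Pc,\delta)$ a \emph{piece} of accuracy $\e$, and we may always take $\delta\le\e$. Two members of a piece can drift arbitrarily far apart. However, they must differ by $\delta$ at least one time unit before they differ by $\e$.

\section{Main Result}\label{sec:main}

We first reduce the problem to making one number per period tend to zero. We then design a learning rule that does so and prove that predictability is necessary.

\subsection{Problem conversion}

As in \cite{tang}, each agent computes an estimate of $y^*$. We use iterative regularization \cite{bakushinskii}, which needs one exchange per period and no constraint qualification. Let $w_{ij}=1/(2\max\{\deg i,\deg j\})$ on the edges of $\mathcal G$ and $w_{ij}=0$ otherwise. Starting from $r_{i,0}\in\Omega_i$, set
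\begin{align}\label{generator}
r_{i,m+1}=P_{\Omega_i}\Big(r_{i,m}-\sum\nolimits_j w_{ij}(r_{i,m}-r_{j,m})-\beta_m\nabla f_i(r_{i,m})\Big),\qquad \beta_m=(m+1)^{-1/2}.
\end{align}

\begin{lem}\label{lem:gen}
Under Assumptions \ref{ass:cost} and \ref{ass:graph}, $r_{i,m}\to y^*$ for every $i$.
\end{lem}

\pb Let $L$ be the Laplacian with weights $w_{ij}$, acting on $\R^{Nq}$. Its spectrum lies in $[0,1]$, and its kernel is the consensus subspace. Put $\tilde f(\bm y)=\sum_i f_i(y_i)$ and $\bm y^*=\col(y^*,\dots,y^*)$. Let $\bm s_m$ minimize $\frac12\bm y^\top L\bm y+\beta_m\tilde f(\bm y)$ over $\prod_i\Omega_i$. Comparison with $\bm y^*$ gives $\tilde f(\bm s_m)\le\tilde f(\bm y^*)$ and $L\bm s_m\to0$. Hence $\bm s_m$ is bounded and its only limit point is $\bm y^*$. Adding the variational inequalities for $\bm s_m$ and $\bm s_{m+1}$ gives
\[
\underline l\beta_m\|\bm s_{m+1}-\bm s_m\|\le(\beta_m-\beta_{m+1})\|\nabla\tilde f(\bm s_{m+1})\|,
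\]
so $\|\bm s_{m+1}-\bm s_m\|=o(\beta_m)$.

The point $\bm s_m$ is fixed by the $m$th update. Let $\bm e_m=\bm r_m-\bm s_m$ and $G=\nabla\tilde f(\bm r_m)-\nabla\tilde f(\bm s_m)$. We have $\|\bm e_m-L\bm e_m\|^2\le\|\bm e_m\|^2-\|L\bm e_m\|^2$ and $2\beta_mG^\top L\bm e_m\le\|L\bm e_m\|^2+\beta_m^2\|G\|^2$. Therefore
\[
\|\bm r_{m+1}-\bm s_m\|^2\le\|\bm e_m-L\bm e_m-\beta_mG\|^2\le(1-2\underline l\beta_m+2\overline l^{\,2}\beta_m^2)\|\bm e_m\|^2 .
\]
For large $m$ this yields $\|\bm e_{m+1}\|\le(1-\underline l\beta_m/2)\|\bm e_m\|+o(\beta_m)$. Since $\sum\beta_m=\infty$, we get $\bm e_m\to0$. \pe

\medskip
The rest of the design is local, so we drop the index $i$. At time $t_m$ the agent plans a motion $\xi$ on $I_m$. This is the polynomial of degree at most $2n-1$ with
\[
[\xi](t_m)=[x](t_m),\qquad [\xi](t_{m+1})=\col(r_m,0,\dots,0).
\]
Put $\zeta=(x-\xi)^{(n-1)}$ on $I_m$. Then $[x]=[\xi]+\Sc\zeta$, where $\Sc\zeta$ stacks the iterated integrals of $\zeta$ from $t_m$ of orders $n-1,\dots,0$. Note that
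\begin{align}\label{Sbound}
\|(\Sc\zeta)(t)\|\le e^T\max_{[t_m,t]}\|\zeta\|.
\end{align}
On $[t_m,t_{m+1})$ we apply $u=u^{\mathrm f}+u^{\mathrm b}$ with
\begin{align}\label{ctr}
u^{\mathrm f}=\xi^{(n)}+v,\qquad u^{\mathrm b}=-\frac{\max\{0,\|\zeta\|-1\}}{2-\|\zeta\|}\,\zeta ,
\end{align}
where $v\in C(I_m,\R^q)$ is to be chosen at time $t_m$. The error system is
\begin{align}\label{sys:error}
\dot\zeta=g([\xi]+\Sc\zeta)+d+\nu+v+u^{\mathrm b},\qquad \zeta(t_m)=0 .
\end{align}
Let $\rho_m=\max_{I_m}\|\zeta\|$. The feedback is zero throughout the period if $\rho_m\le1$.

\begin{lem}\label{lem:bound}
For any signals $d,\nu$ and any choices of $v$, the solution exists on $[0,\infty)$ and $\rho_m<2$. There is a closed ball $\mathcal B$, independent of $g,d,\nu,v$, which contains the values of $[\xi]+\Sc\chi$ on $I_m$ for all $m$ and all continuous $\chi$ with $\|\chi\|\le2$. Moreover, for a constant $c_1$ depending only on $n$ and $T$,
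\[
\limsup_{t\to\infty}\|[x](t)-z^*\|\le c_1\limsup_{m\to\infty}\rho_m .
\]
\end{lem}

\pb Fix a period. While $\|\zeta\|<2$, all terms on the right of \eqref{sys:error} other than $u^{\mathrm b}$ are bounded. Since $\zeta^\top u^{\mathrm b}\to-\infty$ as $\|\zeta\|\to2$, the norm of $\zeta$ stays away from $2$, and the solution exists on $I_m$. Hermite interpolation is linear and reproduces constants. With \eqref{Sbound} this gives a constant $c_0=c_0(n,T)$ such that
\begin{align*}
\max_{I_m}\|[\xi]-z^*\|&\le c_0\big(\|[x](t_m)-z^*\|+\|r_m-y^*\|\big),\\
\|[x](t_{m+1})-z^*\|&\le\|r_m-y^*\|+e^T\rho_m .
\end{align*}
The remaining claims follow from these inequalities, \eqref{Sbound} and Lemma \ref{lem:gen}. \pe

\medskip
It remains to make $\rho_m$ tend to zero. We shall use the fact that the time unit in Definition \ref{def:pred} does not matter.

\begin{lem}\label{lem:horizon}
Let $T>0$.
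\begin{itemize}
\item[1)] If $\D$ is predictable, then Definition \ref{def:pred} also holds with $t+T$ in place of $t+1$.
\item[2)] Suppose that, for every $\e>0$, $\D$ is covered by countably many sets, each with numbers $\delta>0$ and $M$ such that any two members satisfy
\[
m\ge M,\quad |a-b|_{[0,t_m]}\le\delta\quad\Longrightarrow\quad|a-b|_{I_m}\le\e .
\]
Then $\D$ is predictable.
\end{itemize}
\end{lem}

\pb Intersect each piece $(\Pc,\delta)$ of accuracy $\e$ with each piece $(\Pc',\delta')$ of accuracy $\delta$. These intersections form a countable cover. On each of them, $|a-b|_{[0,t]}\le\delta'$ implies $|a-b|_{[0,t+2]}\le\e$. Repeating the construction chains any finite number of steps, which proves 1).

For 2), take $\delta\le\e$. By separability, split each set into countably many sets of diameter at most $\e$ in $L^1[0,t_M]$. Then $|a-b|_{[0,t_m]}\le\delta$ implies $|a-b|_{[0,t_{m+1}]}\le2\e$ for every $m\ge0$. Chaining $\lceil1/T\rceil+1$ such steps as above gives \eqref{pred}. \pe

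\subsection{Solvability analysis}

Let $\D$ be predictable. For each integer $l\ge1$, fix a countable cover by pieces of accuracy $1/l$ and horizon $T$, with $\delta\le1/l$. Fix also a countable set $\mathcal Q$ of signals that is dense in $L^1[0,\infty)$. Approximating a long initial segment of a signal $\nu$ in $L^1$ shows that
\begin{align}\label{Q}
\lim_{t\to\infty}|\nu|_{[t,\infty)}<\gamma\quad\Longrightarrow\quad|\nu-\nu_0|_{[0,\infty)}\le\gamma\ \mbox{ for some }\nu_0\in\mathcal Q .
\end{align}

A \emph{model} consists of one of these pieces $(\Pc,\delta)$, a signal $\nu_0\in\mathcal Q$, and a radial basis function network
\[
\hat g(z)=\sum\nolimits_k W_k\exp(-\kappa_k\|z-\mu_k\|^2)
\]
with finitely many neurons, rational parameters and $\kappa_k>0$. Such networks are globally Lipschitz. By the Stone--Weierstrass theorem, they approximate every continuous function uniformly on a ball. There are countably many models, and we number them once and for all.

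At time $t_m$ a model makes a forecast as follows. It first reconstructs the past disturbance as
\[
\tilde d=x^{(n)}-u-\hat g([x])\quad\mbox{on }[0,t_m].
\]
Only integrals of $\tilde d$ are used, so no measurement is differentiated. Next it picks, by any fixed rule, a signal $p\in\Pc+\nu_0$ with $|p-\tilde d|_{[0,t_m]}\le\delta/2$. If there is none, it takes $p=0$. Finally, for a candidate $v\in V=C(I_m,\R^q)$, it solves
\begin{align}\label{sys:model}
\dot{\hat\zeta}=\hat g([\xi]+\Sc\hat\zeta)+p+v,\qquad\hat\zeta(t_m)=0,
\end{align}
and returns $\varphi(v)=\min\{1,\max_{I_m}\|\hat\zeta\|\}$ as its forecast of $\min\{1,\rho_m\}$.

The function $\varphi$ is continuous on $V$. Moreover, from every $v$ there is a continuous \emph{descent path} to a zero of $\varphi$, along which $\varphi\le\varphi(v)$. Indeed, if $\hat\zeta$ is the response to $v$, then the response to
\[
v_s=(1-s)\dot{\hat\zeta}-\hat g\big([\xi]+(1-s)\Sc\hat\zeta\big)-p,\qquad0\le s\le1,
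\]
is $(1-s)\hat\zeta$.

In general no model is exact, so ever finer models must be tried. Trusting each new model could cause large errors infinitely often. On the other hand, a coarse model cannot simply overrule a fine one, because it may be wrong at inputs that were never tried. The next lemma resolves this conflict.

\begin{lem}\label{lem:select}
Let $\varphi_1,\dots,\varphi_M$ be the forecasts of any $M$ models, and put
\[
U_j=\{v\in V:\ |\varphi_l(v)-\varphi_{l+1}(v)|<2^{1-l}\mbox{ for all }1\le l<j\}.
\]
There is $v\in V$ such that, for every $j\le M$, either $v\notin U_j$ or $\varphi_j(v)\le2^{2-j}$.
\end{lem}

\pb The sets $V=U_1\supset U_2\supset\cdots$ are open. Let $v^1$ be the end of the descent path of $\varphi_1$ from $0$. Suppose we have $v^k\in U_k$ with $\varphi_k(v^k)=0$.

If $k=M$ or $v^k\notin U_{k+1}$, take $v=v^k$. For $j\le k$ we have $\varphi_j(v)\le\sum_{l=j}^{k-1}2^{1-l}\le2^{2-j}$, and for $j>k$ we have $v\notin U_j$.

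Otherwise $\varphi_{k+1}(v^k)<2^{1-k}$. Follow the descent path of $\varphi_{k+1}$ from $v^k$. If it stays in $U_{k+1}$, call its end $v^{k+1}$ and continue the induction. If not, let $v$ be its first point outside $U_{k+1}$. Then $v\notin U_j$ for $j>k$. Since $v$ lies in the closure of $U_{k+1}$, for $j\le k$ we obtain
\[
\varphi_j(v)\le\varphi_{k+1}(v)+\sum_{l=j}^{k}2^{1-l}\le2^{1-k}+(2^{2-j}-2^{1-k})=2^{2-j}.
\]
The induction stops after at most $M$ stages. \pe

\medskip
We can now describe the full controller. Besides \eqref{generator} and \eqref{ctr}, the agent keeps a counter $k_j$ for each level $j\ge1$, with initial value $1$. In period $m$ it proceeds as follows.
\begin{itemize}
\item[(C1)] At $t_m$, let $\varphi_j$ be the forecast of model number $k_j$, for $j=1,\dots,m+1$. Apply the $v$ constructed in Lemma \ref{lem:select}.
\item[(C2)] At $t_{m+1}$, increase $k_j$ by one for each $j\le m+1$ with $|\varphi_j(v)-\min\{1,\rho_m\}|>2^{-j}$.
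\end{itemize}
This controller is distributed and does not depend on $g$. It is regular, because \eqref{goal} implies $\rho_m\to0$.

\begin{thm}\label{thm:main}
Consider the agents \eqref{sys:agent} under Assumptions \ref{ass:cost} and \ref{ass:graph}, with arbitrary nonempty sets of signals $\D_1,\dots,\D_N$. The following statements are equivalent.
\begin{itemize}
\item[1)] For $g_1=\dots=g_N=0$ and some initial state, a regular controller, possibly centralized, achieves exact coordination.
\item[2)] Every $\D_i$ is predictable.
\item[3)] For every $T>0$, one distributed regular controller with period $T$ achieves exact coordination for all locally Lipschitz $g_i$ and all initial states.
\end{itemize}
Under 2), the controller \eqref{generator}, \eqref{ctr}, (C1), (C2) satisfies 3) and has two further properties.
\begin{itemize}
\item[a)] The states $[x]_i$ are bounded for all continuous disturbances.
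\item[b)] Fix $g_i$, the initial conditions, $d_i\in\D_i$ and $\e>0$. There is $\gamma>0$ such that, for every signal $\nu_i$ with $\lim_{t\to\infty}|\nu_i|_{[t,\infty)}<\gamma$, we have $\limsup_{t\to\infty}\|[x]_i(t)-z_i^*\|\le\e$, and $u_i^{\mathrm b}=0$ after a finite time.
\end{itemize}
\end{thm}

\pb Clearly 3) implies 1). Property a) is contained in Lemma \ref{lem:bound}, and b) implies 3). Steps 1 and 2 derive b) from 2). Step 3 shows that 1) implies 2).

{\it Step 1: an accurate model exists.} Fix an integer $K\ge3$. Let $\Lambda$ be a Lipschitz constant of $g$ on $\mathcal B$, and put $c_2=(T+1)\exp(\Lambda Te^T)$. Take an integer $l\ge2^{K+1}c_2$ and a piece $(\Pc,\delta)$ of accuracy $1/l$ that contains $d$. Set $\gamma=\delta/4$. None of these choices depends on $\nu$.

Let $\nu$ be as in b). Choose $\nu_0$ by \eqref{Q}, and a network with $\|g-\hat g\|\le\gamma$ on $\mathcal B$. We claim that the resulting model satisfies
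\begin{align}\label{accurate}
|\varphi(v)-\min\{1,\rho_m\}|\le2^{-K}
\end{align}
in every period, whichever $v$ is applied in that period and in the earlier ones.

For this model, $\tilde d-(d+\nu_0)=\nu-\nu_0+(g-\hat g)([x])$ has seminorm at most $\delta/2$ on $[0,t_m]$. So an admissible $p$ exists, and the chosen one satisfies $|p-\nu_0-d|_{[0,t_m]}\le\delta$. Both $p-\nu_0$ and $d$ lie in $\Pc$. Hence
\[
|p-d-\nu|_{I_m}\le 1/l+\gamma .
\]
Let $\bar t$ be the first time in $I_m$ at which $\|\zeta\|$ or $\|\hat\zeta\|$ equals $1$, and let $\bar t=t_{m+1}$ if there is none. On $[t_m,\bar t]$ we have $u^{\mathrm b}=0$, and the arguments of $g$ and $\hat g$ lie in $\mathcal B$. Subtracting \eqref{sys:model} from \eqref{sys:error} and integrating gives
\[
\|\zeta(t)-\hat\zeta(t)\|\le T\gamma+(T+1)(1/l+\gamma)+\Lambda e^T\int_{t_m}^t\max_{[t_m,s]}\|\zeta-\hat\zeta\|\,ds .
\]
The first two terms add up to at most $2(T+1)/l$. By Gronwall's inequality, $\|\zeta-\hat\zeta\|\le2c_2/l\le2^{-K}$ on $[t_m,\bar t]$. If neither norm reaches $1$, this gives \eqref{accurate}. Otherwise one of the two numbers compared in \eqref{accurate} equals $1$ and the other lies in $[1-2^{-K},1]$. The claim follows.

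{\it Step 2: the error is eventually small.} By \eqref{accurate} and (C2), none of the counters $k_1,\dots,k_K$ can pass the number of this model. They therefore change only finitely often. For all large $m$, the applied $v$ satisfies
\[
|\varphi_j(v)-\min\{1,\rho_m\}|\le2^{-j},\qquad j=1,\dots,K .
\]
Consequently $|\varphi_j(v)-\varphi_{j+1}(v)|<2^{1-j}$ for $j<K$, that is, $v\in U_K$. Lemma \ref{lem:select} then gives $\varphi_K(v)\le4\cdot2^{-K}$, so
\[
\min\{1,\rho_m\}\le5\cdot2^{-K}<1 .
\]
Thus $\rho_m\le5\cdot2^{-K}$ and $u^{\mathrm b}=0$ for all large $m$. Choosing $K$ with $5c_12^{-K}\le\e$ and using Lemma \ref{lem:bound} proves b).

{\it Step 3: necessity.} Assume 1), and let $T$ be the period of the controller. Fix an agent, and fix admissible disturbances for the others. Suppose the total disturbance of this agent is $a\in\D+\T$. By causality, $-u^{\mathrm f}$ on $I_m$ is a function $\pi_m(a)$ of the restriction of $a$ to $[0,t_m]$. Every continuous function on $[0,t_m]$ is such a restriction, since compactly supported signals are transients. From $x^{(n)}=u+a$ and \eqref{goal} we get $|u+a|_{I_m}\to0$. Regularity now yields
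\begin{align}\label{predict}
|\pi_m(a)-a|_{I_m}\to0\qquad\mbox{for every }a\in\D+\T .
\end{align}
No continuity of $\pi_m$ is assumed.

Fix a countable set of continuous functions on $[0,T]$ that vanish at both ends and are dense in $L^1[0,T]$. A \emph{word} of length $m$ is a concatenation of $m$ of them. Let $\e>0$. For a word $\sigma$ of length $M$ and an integer $k\ge1$, let $\Pc(\sigma,k)$ be the set of $d\in\D$ with the following property: every word $a$ of length $m>M$ that extends $\sigma$ satisfies
\[
|a-d|_{[t_M,t_m]}\le1/k\quad\Longrightarrow\quad|\pi_m(a)-d|_{I_m}\le\e .
\]

These countably many sets cover $\D$. To see this, suppose $d$ lies in none of them. Starting from the empty word, we obtain words $\sigma_1,\sigma_2,\dots$ of lengths $M_1<M_2<\cdots$, each extending the previous one, with
\[
|\sigma_{k+1}-d|_{[t_{M_k},t_{M_{k+1}}]}\le1/k,\qquad|\pi_{M_{k+1}}(\sigma_{k+1})-d|_{I_{M_{k+1}}}>\e .
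\]
Their union $a$ is a signal. A unit interval meets a bounded number of periods, so $a-d\in\T$. This contradicts \eqref{predict}.

Now let $d,d'\in\Pc(\sigma,k)$, $m>M$ and $|d-d'|_{[0,t_m]}\le1/(2k)$. Extend $\sigma$ to a word $a$ of length $m$ within $1/(2k)$ of $d$ in $L^1[t_M,t_m]$. Then $\pi_m(a)$ is within $\e$ of both $d$ and $d'$ on $I_m$, so $|d-d'|_{I_m}\le2\e$. By Lemma \ref{lem:horizon}, $\D$ is predictable. \pe

\begin{rem}
A countable union of predictable sets is predictable. Hence, if each of countably many disturbance classes can be rejected by its own regular controller for known linear agents, then one controller rejects all of them for all unknown nonlinear agents \eqref{sys:agent}.
\end{rem}

\begin{rem}
After a finite time each agent runs in open loop within every period, however long $T$ is. Some feedback is still needed at first. Without it, the input on $I_0$ does not depend on $g$, and the scalar agent with $g=c\,(1+(x^{(n-1)})^2)$ escapes before time $T$ when $c$ is large. We do not claim that the map from past data to the next feedforward is Lipschitz. Property b) is the form of robustness that we prove.
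\end{rem}

We next identify what goes wrong when predictability fails. A set of signals is \emph{forking} if there is $\e>0$ such that any two distinct members $a,b$ coincide on some $[0,t]$ and satisfy $|a-b|_{[t,t+1]}\ge\e$. We give the space of signals the topology of locally uniform convergence.

\begin{thm}\label{thm:fork}
If $\D+\T$ contains an uncountable forking set, then $\D$ is not predictable. The converse holds when $\D$ is a Borel set.
\end{thm}

\pb {\it Step 1.} Suppose that $\D$ is predictable and that such a set exists, with gap $\e$. Write each member as $d+\nu$. Label it by a piece $(\Pc,\delta)$ of accuracy $\e/2$ that contains $d$, with $\delta\le\e/2$, and by some $\nu_0\in\mathcal Q$ with $|\nu-\nu_0|_{[0,\infty)}\le\delta/4$. Two distinct members $d+\nu$ and $d'+\nu'$ have the same label. If they coincide on $[0,t]$, then $|d-d'|_{[0,t]}\le\delta/2$. So they differ by at most $\e/2+\delta/2<\e$ on $[t,t+1]$, a contradiction.

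{\it Step 2.} A nonempty Borel set has the form $\D=F(X)$, with $X$ a complete separable metric space and $F$ continuous \cite[Theorem 13.7]{kechris}. Suppose Definition \ref{def:pred} fails for some $\e$. Call $Y\subset X$ small if $F(Y)$ is covered by countably many pieces of accuracy $\e$. The union of all small open sets is small, by separability. Its complement $X_0$ is therefore closed and nonempty, and no nonempty relatively open $O\subset X_0$ is small.

For each such $O$ and all $\delta,\tau>0$, there are $a,b\in F(O)$ and $t>\tau$ with
\begin{align}\label{split}
|a-b|_{[0,t]}\le\delta,\qquad|a-b|_{[0,t+1]}>\e .
\end{align}
Indeed, shrink $O$ until $F(O)$ has diameter at most $\e$ on $[0,\tau+1]$, and use that $(F(O),\delta)$ is not a piece.

Put $\delta_k=2^{-k}\e/10$. For finite binary strings $s$ we construct nonempty relatively open sets $O_s\subset X_0$, times $\tau_s$ and continuous functions $c_s$. Start with $O_\emptyset=X_0$. Write $\tau_s^-$ for the time of the parent of $s$, with $\tau_\emptyset^-=0$. Given $O_s$ with $s$ of length $k$, apply \eqref{split} with $\delta=\delta_k/3$ and $\tau=\tau_s^-+2$, and let $\tau_s=t$. Choose $c_s$ vanishing at $\tau_s^-$ and $\tau_s$ and within $\delta_k/3$ of $a$ in $L^1[0,\tau_s]$. Take neighborhoods $O_{s0},O_{s1}$ of preimages of $a,b$, with closures in $O_s$ and diameters at most $2^{-k}$. By continuity, they can be chosen so that
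\[
|a'-c_s|_{[0,\tau_s]}\le\delta_k,\qquad|b'-c_s|_{[0,\tau_s]}\le\delta_k,\qquad|a'-b'|_{[0,\tau_s+1]}>\e
\]
for all $a'\in F(O_{s0})$ and $b'\in F(O_{s1})$.

Each infinite binary sequence $\sigma$ determines a point common to the sets $O_s$ of its prefixes. Let $d_\sigma\in\D$ be its image. Let $a_\sigma$ equal $c_s$ on $[\tau_s^-,\tau_s]$ for each prefix $s$. Then $a_\sigma$ is a signal and $a_\sigma-d_\sigma\in\T$. If $s$ is the longest common prefix of $\sigma\ne\sigma'$ and has length $k$, then $a_\sigma=a_{\sigma'}$ on $[0,\tau_s]$, while
\[
|a_\sigma-a_{\sigma'}|_{[\tau_s,\tau_s+1]}\ge\e-2\delta_k-2\delta_{k+1}\ge\e/2 .
\]
So the $a_\sigma$ form an uncountable forking set. \pe

\section{Examples}\label{sec:examples}

We first exhibit one large predictable set, which fixes the controller once and for all. Three examples then show what it contains and where the limits lie.

Let $\E_l$ be the set of functions $\R\to\R^q$ annihilated by some real monic polynomial in $d/dt$ of degree $l$ whose roots have modulus at most $l$. In particular $\E_0=\{0\}$. Every output of a linear exosystem $\dot w=Sw$ lies in some $\E_l$. These sets are shift invariant, and $\E_l-\E_l\subset\E_{2l}$. There is a constant $C_l$ such that
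\begin{align}\label{El}
\|p^{(k)}(t)\|\le C_l^{k+1}|p|_{[t-1,t]}\qquad(p\in\E_l,\ k\ge0,\ t\in\R).
\end{align}
Indeed, $|p|_{[-1,0]}$ is a positive continuous function on the compact set of admissible polynomials and unit initial data. This gives \eqref{El} for $k<l$, and the differential equation gives the rest. Consequently, a sequence in $\E_l$ with $|p|_{[-1,0]}$ bounded has a subsequence converging locally uniformly to a member of $\E_l$.

For a bounded, uniformly continuous signal $b$, let $\omega(b)$ be the set of locally uniform limits on $\R$ of translates $b(s_k+\cdot)$ with $s_k\to\infty$. This is the set of steady-state behaviors of $b$. By the Arzel\`a--Ascoli theorem it is compact and shift invariant, and it attracts the translates. Call $b$ \emph{$l$-deterministic} if every function
\[
a-a'+p,\qquad a,a'\in\omega(b),\quad p\in\E_{2l},
\]
that vanishes on $(-\infty,0]$ vanishes identically. For $l=0$, this says that in steady state the past determines the future. Define
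\[
\D^\star=\{p+b:\ l\ge0,\ p\in\E_l,\ b\mbox{ is $l$-deterministic}\}.
\]

\begin{thm}\label{thm:universal}
The following statements hold.
\begin{itemize}
\item[1)] The set $\D^\star$ is predictable.
\item[2)] Let $b$ be bounded and uniformly continuous but not $0$-deterministic. Then the set of bounded, uniformly continuous signals $b'$ with $\omega(b')\subset\omega(b)$ is not predictable.
\end{itemize}
\end{thm}

\pb {\it Step 1.} Fix $\e>0$ and a countable dense subset of each space $C([-k,1],\R^q)$. Consider integers $l\ge0$, $k\ge1/\e$ and $M\ge k$, and a finite subset $H$ of that dense set such that, for all $c,c'\in H$ and $p\in\E_{2l}$,
\begin{align}\label{H}
|c-c'+p|_{[-k,0]}\le3/k\quad\Longrightarrow\quad|c-c'+p|_{[0,1]}\le2\e .
\end{align}
Let $\Pc$ consist of the signals $p+b$ with $p\in\E_l$ such that, for every integer $m\ge M$, the translate $b(m+\cdot)$ is uniformly within $1/k$ of a member of $H$ on $[-k,1]$. There are countably many such sets. If two members of $\Pc$ differ by at most $1/k$ in $|\cdot|_{[0,m]}$ with $m\ge M$, then \eqref{H} applies. They then differ by at most $2\e+2/k\le4\e$ in $|\cdot|_{[m,m+1]}$. By Lemma \ref{lem:horizon}, it remains to show that these sets cover $\D^\star$.

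Let $b$ be $l$-deterministic. There is $k\ge1/\e$ such that, for all $a,a'\in\omega(b)$ and $p\in\E_{2l}$,
\[
|a-a'+p|_{[-k,0]}\le4/k\quad\Longrightarrow\quad|a-a'+p|_{[0,1]}\le\e .
\]
Otherwise take a counterexample $(a_k,a_k',p_k)$ for each large $k$. The numbers $|p_k|_{[-1,0]}$ are bounded, so a subsequence of the triples converges. The limit of $a_k-a_k'+p_k$ vanishes on $(-\infty,0]$ but not on $[0,1]$, a contradiction. Now choose $H$ within Hausdorff distance $1/(2k)$ of the restriction of $\omega(b)$ to $[-k,1]$. Then \eqref{H} holds, and all late translates of $b$ are within $1/k$ of $H$. This proves 1).

{\it Step 2.} After a shift, there are $a,a'\in\omega(b)$ that agree on $(-\infty,0]$ and have $|a-a'|_{[0,1]}=2\e>0$. Choose $s_1<s_1'<s_2<s_2'<\cdots$, with consecutive gaps at least $1$ and tending to infinity, such that $b(s_k+\cdot)\to a$ and $b(s_k'+\cdot)\to a'$.

For a set $\sigma$ of indices, cut the intervals $[s_k,s_k')$, $k\in\sigma$, out of the time axis. Remove each jump by adding $(1-\tau)(b(s_k)-b(s_k'))$ at time $\tau\in[0,1]$ after the cut. These corrections tend to zero, so the resulting signal $b_\sigma$ is bounded and uniformly continuous. A limit of its translates is either a limit of translates of $b$, or a shift of the function that follows $a$ before $0$ and $a'$ after $0$. That function is $a'$ itself. Hence $\omega(b_\sigma)\subset\omega(b)$.

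Two different sets $\sigma$ give signals that coincide up to the first cut made in only one of them. If only large indices are used, they differ by at least $\e$ on the next unit interval. So the $b_\sigma$ form an uncountable forking set, and Theorem \ref{thm:fork} gives 2). \pe

\begin{rem}
Suppose some regular controller rejects all bounded, uniformly continuous disturbances whose steady-state behaviors lie in a given set $\omega(b)$, together with transients. By Theorems \ref{thm:main} and \ref{thm:universal}, all these disturbances belong to $\D^\star$. The controller built from $\D^\star$ therefore rejects them too, without being told $\omega(b)$.
\end{rem}

Let $(M_k)$ be a positive log-convex sequence with $M_0=1$, so that $M_k\ge M_1^k$. The Denjoy--Carleman class $C\{M_k\}$ consists of the smooth signals for which some $R$ satisfies
\begin{align}\label{DC}
\sup_t\|b^{(k)}(t)\|\le R^{k+1}M_k\qquad(k\ge0).
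\end{align}
It is called quasi-analytic if $\sum_kM_{k-1}/M_k=\infty$. We use the Denjoy--Carleman theorem \cite[Theorems 1.3.5 and 1.3.8]{hormander} in the following form. If the series diverges, a function that satisfies \eqref{DC} on a compact interval and vanishes on a subinterval is zero. If it converges, some nonzero $\chi$ supported in $[0,1]$ satisfies \eqref{DC} on $\R$.

\medskip
{\it Example 1}. The set $\D^\star$ contains every sum $p+b_1+b_2$, where $p$ is an output of any linear exosystem, $b_1$ is almost periodic in Bohr's sense, and $b_2$ lies in any quasi-analytic class.

We show that $b=b_1+b_2$ is $l$-deterministic for every $l$. A difference of two elements of $\omega(b)$ has the form $\alpha+\beta$, where $\alpha$ is almost periodic and $\beta$ satisfies \eqref{DC} on $\R$. Suppose $\alpha+\beta+\tilde p=0$ on $(-\infty,0]$ with $\tilde p\in\E_{2l}$. Then $\tilde p$ is bounded there, so by \eqref{El} it satisfies \eqref{DC} there. Hence so does $\alpha$. An almost periodic function is a uniform limit of its translates $\alpha(\cdot-s_j)$ for some $s_j\to\infty$. By the Arzel\`a--Ascoli theorem, $\alpha$ therefore satisfies \eqref{DC} on $\R$. Thus $\alpha+\beta+\tilde p$ satisfies \eqref{DC} on every compact interval, and it vanishes identically.

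One admissible choice is $b_2=h(w)$, where $\dot w=s(w)$ and $s,h$ are real analytic near a compact set containing the trajectory. Cauchy's estimates then give \eqref{DC} with $M_k=k!$. For instance, the same controller brings the manipulators and oscillators of \cite{tang} exactly to $y^*$ under
\[
d(t)=t^3e^{2t}\cos t+\sum_{k\ge1}k^{-2}\sin(\sqrt k\,t)+w_1(t),
\]
where $w$ is a trajectory of the Lorenz system. It is told nothing about any of the three terms.

\medskip
{\it Example 2}. The class $C\{M_k\}$ is predictable if and only if it is quasi-analytic. One direction is Example 1. For the other, the signals
\begin{align}\label{bumps}
\sum\nolimits_{k\ge0}\sigma_k\,\chi(t-2k),\qquad\sigma_k\in\{0,1\},
\end{align}
form an uncountable forking subset of the class. For $M_k=\prod_{j=1}^kj\log^\theta(j+2)$ with $\theta\ge0$, exact coordination by a regular controller is thus possible precisely when $\theta\le1$.

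Analyticity of the exosystem in Example 1 cannot be weakened to smoothness. Take the suspension of a Smale horseshoe with return time $2$. Let the output be a smooth function equal to $\chi$ of the suspension time over one of the two rectangles, and zero over the other. Its outputs include all the signals \eqref{bumps}. No regular controller achieves exact coordination for this $C^\infty$ exosystem, even when the exosystem is known and $g_i=0$.

\medskip
{\it Example 3}. Let $\D$ be a finite-dimensional vector space, such as the set of outputs of a known time-varying linear exosystem. Then $\D$ is predictable if and only if there are $C$ and $\tau$ with
\begin{align}\label{doubling}
|d|_{[0,t+1]}\le C|d|_{[0,t]}\qquad(d\in\D,\ t\ge\tau).
\end{align}
Sufficiency follows from Lemma \ref{lem:horizon}. For necessity, Baire's theorem gives a piece $(\Pc,\delta)$ of accuracy $1$ whose intersection with $\D$ is dense in a ball of $\D$. Taking differences and limits, $|d|_{[0,t]}<\delta$ implies $|d|_{[0,t+1]}\le1$ for all $d$ in a neighborhood of zero. For large $\tau$, the seminorm $|\cdot|_{[0,\tau]}$ is a norm on $\D$. After decreasing $\delta$, the restriction to that neighborhood is therefore automatic when $t\ge\tau$. Homogeneity gives \eqref{doubling}.

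In particular, the scalar family $c\exp(t^\theta)$ with unknown $c\in\R$ and known $\theta>0$ is predictable exactly when $\theta\le1$. On this scale, the exponential growth allowed in \cite{tang} is the fastest that a regular controller can handle.

\section{Conclusion}\label{sec:con}

For high-order agents with measured states, known input gains and additive disturbances, a regular controller can achieve exact constrained optimal coordination in the presence of transients if and only if the disturbance sets are predictable. Ignorance of the nonlinearities does not change this answer, and one controller covers all linear exosystems together with almost periodic and quasi-analytic signals. The construction settles solvability only: it stores the whole past, searches a countable list of models and comes with no rate. Efficient versions, output feedback and disturbances that enter the nonlinearity are not treated here.

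\end{document}
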